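\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title{The weight tolerance of minimal driver sets\\
on path and cycle graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a driver set for a graph $G$, so that the adjacency matrix of $G$
is controllable from the vertices in $S$. The tolerance of $S$ is the infimum
of $\log(x_{\max}/x_{\min})$ over all positive edge weightings for which
controllability is lost.

We determine the tolerance of every minimal driver set of the path $P_n$ and
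the cycle $C_n$ up to a factor $1+O(n^{-2/5})$. For a driver vertex $a$ of
$P_n$ with $3\leq a\leq n/2$ it has order $1/(anK)$, where $K$ is the largest
partial quotient of $a/(n+1)$ after the first. In the middle third of the path
the upper limit of $n^2$ times the tolerance is $(5+\sqrt5)\pi^2/4$, and this
value is approached only at the golden section. The statement that every long
path has a vertex of tolerance $\Omega(n^{-2})$ at distance $\Omega(n)$ from
both ends is equivalent to Zaremba's conjecture.
\end{abstract}

\section{Introduction}

Let $G$ be a simple graph with vertices $1,\ldots,n$ and adjacency matrix $A$.
For a set $S$ of vertices, $B_S$ is the matrix whose columns are the unit
vectors $\mathbf{e}_i$ with $i\in S$. If $\mathbf{\dot x}=A\mathbf{x}+B_S
\mathbf{u}$ is controllable then $S$ is a \textit{driver set}. As in
\cite{Maks}, the driver sets of smallest size are called minimal.

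Maks \cite{Maks} proved two contrasting results about paths. With unit
weights, $\{i\}$ is a driver set for $P_n$ exactly when $\gcd(i,n+1)=1$. With
arbitrary non-zero weights, every vertex with $3\leq i\leq n-2$ can be made to
fail. He found the same contrast for cycles. In practice the weights are
usually known approximately, which suggests a question between these two
extremes: \textit{how unequal must the weights be before a given driver set
fails?}

We call this quantity, measured by the logarithm of the ratio of the largest
weight to the smallest, the \textit{tolerance} $\tau(G,S)$. We determine it
asymptotically for all minimal driver sets of $P_n$ and $C_n$. The outcome of
the Euclidean algorithm for $i$ and $n+1$ decides whether $\{i\}$ is a driver
set, and it turns out that the quotients produced by the same algorithm decide
its tolerance. For a driver vertex $a$ with $3\leq a\leq n/2$ and
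$a/(n+1)=[0;c_1,\ldots,c_r]$ we obtain
\begin{equation*}
\tau(P_n,\{a\})=\frac{\pi^2\,(1+O(K^{-2/3}))}{a(n+1-a)K},\qquad
K=\max(c_2,\ldots,c_r).
\end{equation*}
This is derived from finer formulas which remain sharp for bounded $K$. They
have the following consequences as $n\to\infty$.

\begin{itemize}
\item Every driver vertex of $P_n$ has tolerance at least
$(8\pi^2+o(1))/n^3$. For even $n$ the two central vertices attain this bound.

\item In the middle third of $P_n$ the tolerance is at most
$(\frac{5+\sqrt5}{4}\pi^2+o(1))/n^2$. The bound is attained when $n+1$ is a
Fibonacci number, by a vertex at the golden section.

\item If the length of the path and the driver vertex are both random, the
tolerance has order $1/(n^2\log n)$. Suitably normalized, it has an
exponential limit law.

\item The order $n^{-2}$ can be reached for all large $n$, at linear distance
from both ends, if and only if Zaremba's conjecture holds.

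\item For odd $n$, two vertices at distance $d$ that drive $C_n$ have exactly
the tolerance of the vertex $d$ of $P_{n-1}$.
\end{itemize}

The closest earlier results are those of \cite{Maks} and the arithmetic
criteria of Parlangeli and Notarstefano \cite{Parlangeli} for Laplacian
matrices. Like the zero forcing criterion of \cite{Monshizadeh}, they decide
controllability without giving a margin. The tolerance is a structured variant
of the distance to uncontrollability \cite{Eising}. Another variant, in the
Frobenius norm, was studied by Bianchin et al.\ \cite{Bianchin}, whose results
include line and star networks with random weights. We know of no earlier
determination of such a margin in terms of the arithmetic position of the
drivers. For continuous strings it is well known that pointwise control
depends on Diophantine approximation and that badly approximable points are
favourable \cite{Dager,Ammari}.

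The proofs require knowing how far one eigenvalue of a path can be moved when
the weights stay in a given interval. This is a discrete relative of Krein's
extremal problem for strings \cite{Krein}. We treat it with a discrete
Pr\"ufer phase, a classical tool (see for example \cite{KLS}).

Section 2 collects the facts that we quote. Section 3 defines the tolerance
and an auxiliary problem about colliding eigenvalues, which is solved in
section 4. Paths are treated in section 5 and cycles in section 6.

\section{Preliminaries and notations}

All constants implied by $O$ and $\asymp$ are absolute.

\subsection{Driver sets}

$\Sym_0(G)$ consists of the real symmetric matrices with the same zero entries
as $A$, and $\Sym_+(G)$ of those among them whose edge weights are positive.
By the PBH test, $(X,B_S)$ with $X$ symmetric is uncontrollable if and only if
some eigenvector of $X$ vanishes on $S$. We use three results of \cite{Maks}
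(Theorem 15, Lemma 17 and Theorem 20 there).

\begin{enumerate}
\item[M1.] The driver vertices of $P_n$ are the $i$ with $\gcd(i,n+1)=1$.

\item[M2.] Let $X\in\Sym_0(P_n)$ and $1<i<n$. Then $(X,B_{\{i\}})$ is
uncontrollable exactly when the two blocks left after deleting row and column
$i$ share an eigenvalue.

\item[M3.] The minimal driver sets of $C_n$ are the pairs of vertices whose
distance $d$ satisfies $\gcd(2d,n)\in\{1,2\}$.
\end{enumerate}

\subsection{Weighted paths}

A matrix $X\in\Sym_+(P_{m-1})$ has simple eigenvalues
$\lambda_1(X)>\cdots>\lambda_{m-1}(X)$. An eigenvector for $\lambda_k$ has
non-zero first and last entries and, ignoring zeros, exactly $k-1$ sign
changes \cite{Gantmacher}. Since paths are bipartite,
$\lambda_{m-k}=-\lambda_k$. Hence $\lambda_k>0$ exactly when $k<m/2$. For unit
weights $\lambda_k=2\cos(k\pi/m)$.

For $\varepsilon\geq0$ let $W_\varepsilon(G)$ be the set of $X\in\Sym_+(G)$
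with all edge weights in $[e^{-\varepsilon},e^{\varepsilon}]$. For
$1\leq k<m/2$ put
\begin{equation*}
I_{m,k}(\varepsilon)=\{\lambda_k(X):X\in W_\varepsilon(P_{m-1})\}.
\end{equation*}
This is a compact interval which contains $2\cos(k\pi/m)$ and grows with
$\varepsilon$.

\subsection{Continued fractions}

We expand rationals in $(0,1)$ as $[0;c_1,\ldots,c_r]$ with $c_r\geq2$ and
write $\Vert\xi\Vert$ for the distance from $\xi$ to $\mathbb{Z}$. If $\xi$
has reduced denominator $a$ and largest partial quotient $K$, then
\cite[Chapter 5]{Niederreiter}
\begin{equation}
\frac1{K+2}\leq\min_{1\leq k<a}k\Vert k\xi\Vert\leq\frac1K. \label{cf}
\end{equation}

Hensley \cite{Hensley} proved the following. For fixed $z>0$, the proportion
of reduced fractions in $(0,1)$ with denominator at most $R$ whose partial
quotients are all at most $z\log R$ tends to $\exp(-12/(\pi^2z))$ as
$R\to\infty$.

By \textit{Zaremba's conjecture} we mean the statement that, for some absolute
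constant $M$, every integer $N\geq2$ is the denominator of a reduced fraction
in $(0,1)$ with all partial quotients at most $M$. Recent preprints give
proofs for prime $N$ (Shkredov \cite{Shkredov}) and for all $N$ (Zhang
\cite{Zhang}). None of our theorems depends on these preprints.

\section{The tolerance of a driver set}

\begin{definition}
The tolerance $\tau(G,S)$ is the infimum of $\log(x_{\max}/x_{\min})$ over all
$X\in\Sym_+(G)$ for which $(X,B_S)$ is uncontrollable. Here $x_{\max}$ and
$x_{\min}$ are the largest and smallest edge weights of $X$, and
$\inf\emptyset=\infty$.
\end{definition}

Multiplying $X$ by a positive number does not affect controllability. Hence
$\tau(G,S)$ is the infimum of the numbers $2\varepsilon$ for which
$W_\varepsilon(G)$ contains an $X$ with $(X,B_S)$ uncontrollable. It is
positive exactly when $S$ is a driver set. It is infinite for the driver sets
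of types I and II of \cite{Maks}, which work for every $X\in\Sym_0(G)$.

\begin{example}
Take $G=P_6$ and $S=\{3\}$. By M2, controllability is lost exactly when
$x_{12}^2=x_{45}^2+x_{56}^2$. Therefore $\tau(P_6,\{3\})=\log\sqrt2$.
\end{example}

In the cases of interest, deleting the drivers leaves two paths $P_{a-1}$ and
$P_{b-1}$, and failure requires their eigenvalues to collide. On even cycles
there is also a parity condition. To cover all cases at once, we fix until the
end of section 4 integers $a,b,h,N$ with
\begin{equation}
3\leq a<b,\qquad h\in\{1,2\},\qquad a+b=hN,\qquad\gcd(a,N)=1. \label{setting}
\end{equation}

\begin{definition}
An index pair is a pair of integers $(k,l)$ with $1\leq k<a/2$,
$1\leq l<b/2$ and $k\equiv l\pmod h$. We put
\begin{equation*}
\tau_{kl}=\min\{2\varepsilon:I_{a,k}(\varepsilon)\cap I_{b,l}(\varepsilon)
\neq\emptyset\},\qquad T_h(a,b)=\min_{(k,l)}\tau_{kl},
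\end{equation*}
where the last minimum runs over all index pairs.
\end{definition}

With an index pair we associate the numbers
\begin{equation*}
\alpha=\frac ka,\qquad\beta=\frac lb,\qquad
\Delta=b\,|\alpha-\beta|=h\left|\frac{kN}a-\frac{k+l}h\right|,\qquad
\nu=\frac{ab}2\,|\alpha^2-\beta^2|.
\end{equation*}
Since $\gcd(a,N)=1$, the integer $a\Delta=|kb-la|$ is positive. We will often
use the relations
\begin{equation}
\nu=a\Delta\,\frac{\alpha+\beta}2,\qquad
\left|\frac\beta\alpha-1\right|\leq\frac\Delta k,\qquad
k\Delta\leq2\nu,\qquad|\nu-k\Delta|\leq\frac{\Delta^2}2. \label{relations}
\end{equation}
The intervals $I_{a,k}(\varepsilon)$ and $I_{b,l}(\varepsilon)$ contain
$2\cos\pi\alpha$ and $2\cos\pi\beta$, respectively. So if they meet, they
have a common point $2\cos\theta$ with $\theta$ between $\pi\alpha$ and
$\pi\beta$.

\begin{lemma}
\label{rough}Every index pair satisfies
\begin{equation}
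2\log\left(1+\frac{2\nu}{ab}\right)\leq
2\log\left(1+\frac{|\cos\pi\alpha-\cos\pi\beta|}2\right)\leq\tau_{kl}\leq
\left|\log\frac{\cos\pi\alpha}{\cos\pi\beta}\right|. \label{bounds}
\end{equation}
Some index pair has $\nu\leq2$ and $\tau_{kl}\leq33/(ab)$. Consequently a pair
attaining $T_h(a,b)$ has $\nu=O(1)$.
\end{lemma}

\begin{proof}
The first inequality follows from
\begin{equation*}
|\cos\pi\alpha-\cos\pi\beta|=2\sin\frac{\pi(\alpha+\beta)}2
\sin\frac{\pi|\alpha-\beta|}2\geq2|\alpha^2-\beta^2|.
\end{equation*}
A matrix in $W_\varepsilon(P_{m-1})$ differs from the adjacency matrix by at
most $2(e^\varepsilon-1)$ in operator norm, so Weyl's inequality gives the
second. For the third, give all edges of one path the weight $e^\varepsilon$
and all edges of the other the weight $e^{-\varepsilon}$.

Now let $k=1$ and let $l$ be the largest integer with $l\leq b/a$ and
$l\equiv1\pmod h$. Then $0<\alpha-\beta<2/b$, hence $\nu\leq2$ and
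$\tau_{kl}\leq\frac{2\pi}b\tan\frac\pi a\leq\frac{6\sqrt3\,\pi}{ab}
<\frac{33}{ab}$. The last assertion follows by comparing this with the lower
bound in (\ref{bounds}).
\end{proof}

\section{Eigenvalue collisions}

Away from the edge of the spectrum the bounds (\ref{bounds}) are not
asymptotically equal, and the best weights follow the sign pattern of an
eigenvector. We keep track of this pattern with a phase. For
$0<\theta<\pi/2$ let $\Phi_t$ be the flow on $\mathbb{R}$ of the vector field
\begin{equation*}
f_\theta(\varphi)=\frac{2\sin\varphi\,\sin(\varphi+\theta)}{\sin\theta}
=\frac{\cos\theta-\cos(2\varphi+\theta)}{\sin\theta}.
\end{equation*}
This field satisfies
\begin{equation}
|f_\theta|,\ |\partial_\varphi f_\theta|\leq\frac2{\sin\theta},\qquad
|\partial_\theta f_\theta|\leq\frac2{\sin^2\theta}. \label{fbounds}
\end{equation}
Given real numbers $t_0,\ldots,t_{m-1}$, define
\begin{equation}
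\varphi_0=0,\qquad\varphi_{j+1}=\Phi_{t_j}(\varphi_j)+\theta, \label{phase}
\end{equation}
and let $X\in\Sym_+(P_{m-1})$ have weight $e^{t_j}$ on the edge $\{j,j+1\}$
for $1\leq j\leq m-2$. The numbers $t_0$ and $t_{m-1}$ do not enter $X$.

\begin{lemma}
\label{prufer}For $1\leq k<m/2$ we have $\lambda_k(X)=2\cos\theta$ if and only
if $\varphi_m=k\pi$.
\end{lemma}

\begin{proof}
Put $\lambda=2\cos\theta$, $p_0=0$, $p_1=1$ and
$p_{j+2}=\lambda p_{j+1}-e^{2t_j}p_j$, so that $p_m=\det(\lambda I-X)$. The
flow fixes the zeros of $\sin\varphi$ and of $\sin(\varphi+\theta)$. Between
these zeros it increases $\log|\sin\varphi/\sin(\varphi+\theta)|$ at rate $2$.
Hence $(e^{2t}\sin\varphi,\sin(\varphi+\theta))$ is a positive multiple of
$(\sin\Phi_t(\varphi),\sin(\Phi_t(\varphi)+\theta))$. Since
$\lambda\sin(\varphi+\theta)-\sin\varphi=\sin(\varphi+2\theta)$, induction
shows that $(p_j,p_{j+1})$ is a positive multiple of
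$(\sin\varphi_j,\sin(\varphi_j+\theta))$.

Thus $\lambda$ is an eigenvalue exactly when $\varphi_m=k'\pi$ for an integer
$k'$. In that case the numbers $p_je^{-(t_1+\cdots+t_{j-1})}$ with
$1\leq j\leq m-1$ form an eigenvector, whose signs are those of
$\sin\varphi_j$. We have $\varphi_1=\theta$ and $\varphi_{m-1}=k'\pi-\theta$.
Each step raises $\lfloor\varphi_j/\pi\rfloor$ by $0$ or $1$, and
$\varphi_j\in\pi\mathbb{Z}$ implies $\varphi_{j+1}=\varphi_j+\theta$. So the
eigenvector has $k'-1$ sign changes, which means that
$\lambda=\lambda_{k'}(X)$.
\end{proof}

The influence of the weights on the phase is measured by an average of $|f|$.
For a reduced fraction $\alpha=p/q$ in $(0,\frac12)$ put
\begin{equation*}
g_\alpha(\psi)=\frac1q\sum_{j=0}^{q-1}|f_{\pi\alpha}(\psi+j\pi\alpha)|.
\end{equation*}
We also need the function
\begin{equation*}
w(\alpha)=\frac1{2\alpha+(1-2\alpha)\pi\alpha\cot\pi\alpha},
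\end{equation*}
which is smooth on $[0,\frac12]$ and satisfies
$1\leq w(\alpha)=1+O(\alpha^2)$.

\begin{lemma}
\label{average}The function $g_\alpha$ has period $\pi/q$, and
\begin{equation*}
g_\alpha(\psi)=(1-2\alpha)\cot\pi\alpha+\frac{2\cos(2\psi-\pi/q)}{q\sin(\pi/q)}
\qquad\text{for }0\leq\psi\leq\frac\pi q.
\end{equation*}
In particular $g_\alpha$ is even, is smallest at $0$ and has Lipschitz
constant $O(1)$. Moreover $g_\alpha(\psi)\asymp1/\alpha$ and
$g_\alpha(0)=(1+O(q^{-2}))/(\pi\alpha\,w(\alpha))$.
\end{lemma}

\begin{proof}
Let $\theta=\pi\alpha$. Modulo $\pi$, the arguments in the sum are
$\psi-j\pi/q$ with $1\leq j\leq q$, which gives the period. Without absolute
values the sum equals $q\cot\theta$. For $0\leq\psi\leq\pi/q$ the terms with
$j\leq p$ are non-positive and the others are non-negative. The formula now
follows from
\begin{equation*}
-\sum_{j=1}^pf_\theta\left(\psi-\frac{j\pi}q\right)
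=\frac{\cos(2\psi-\pi/q)}{\sin(\pi/q)}-p\cot\theta.
\end{equation*}
The other claims follow from the formula, because $q\geq3$ and
$\frac2q\cot\frac\pi q=\frac2\pi+O(q^{-2})$.
\end{proof}

\begin{lemma}
\label{linear}There is an absolute constant $C\geq1$ with the following
property. Let $1\leq k<m/2$, $\alpha=k/m$ and
$\theta=\pi\alpha+\eta\in(0,\pi/2)$, where $Cm|\eta|\leq\frac12$. Then the
least $\varepsilon$ with $2\cos\theta\in I_{m,k}(\varepsilon)$ lies between
the two numbers
\begin{equation*}
\varepsilon_\pm=(1\pm Cm|\eta|)\,\frac{|\eta|}{g_\alpha(0)}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $\eta\neq0$. Note that $\theta\asymp\alpha$ and
$1/\alpha\leq m$. Let $|t_j|\leq\varepsilon\leq2|\eta|/g_\alpha(0)$, so that
$\varepsilon=O(\alpha|\eta|)$. By (\ref{fbounds}) each $\Phi_{t_j}$ moves
points by $O(|\eta|)$. Hence during step $j$ the flow stays within
$O(m|\eta|)$ of $j\pi\alpha$, and there
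$f_\theta=f_{\pi\alpha}(j\pi\alpha)+O(m|\eta|/\alpha)$. Summing the steps
gives
\begin{equation*}
\varphi_m-k\pi=m\eta+\sum_{j=0}^{m-1}t_jf_{\pi\alpha}(j\pi\alpha)
+O(m^2\eta^2),
\end{equation*}
with an implied constant independent of $C$. The denominator of $\alpha$
divides $m$, so the extreme values of the sum are
$\pm m\varepsilon g_\alpha(0)$.

Take $C$ larger than the implied constant. For $\varepsilon=\varepsilon_-$ the
number $\varphi_m-k\pi$ always has the sign of $\eta$. For
$\varepsilon=\varepsilon_+$ it takes both signs, so by continuity it vanishes
for some choice of the $t_j$. Now apply Lemma \ref{prufer}.
\end{proof}

We can now solve the collision problem. If $a$ is large, a first order
analysis suffices. If $a$ is bounded, the eigenvalue of the long path has to
move by a fixed fraction of the eigenvalue spacing, and the answer is an
integral.

\begin{theorem}
\label{main}Assume (\ref{setting}), and let the minima below run over all
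index pairs. If $a$ exceeds a suitable absolute constant, then
\begin{equation}
T_h(a,b)=\bigl(1+O(a^{-2/3})\bigr)\,\frac{\pi^2}2\,\min_{(k,l)}\
w\!\left(\frac ka\right)\left|\frac{k^2}{a^2}-\frac{l^2}{b^2}\right|.
\label{bulk}
\end{equation}
If $b/a$ exceeds a suitable absolute constant, then
\begin{equation}
T_h(a,b)=\bigl(1+O(a/b)\bigr)\,\frac2b\,\min_{(k,l)}
\int_0^{\pi|l-kb/a|}\frac{d\psi}{g_{k/a}(0)+g_{k/a}(\psi)}. \label{end}
\end{equation}
\end{theorem}

\begin{proof}
The expression minimized in (\ref{bulk}) has order $\nu/(ab)$. The integral
$J$ in (\ref{end}) has order $\alpha\Delta=k\Delta/a$. By Lemma \ref{rough}
and (\ref{relations}), a pair that minimizes either of these, or $\tau_{kl}$,
has $\nu=O(1)$. It therefore suffices to prove the corresponding formulas for
$\tau_{kl}$ when $\nu=O(1)$. For such a pair
\begin{equation*}
\Delta=O(1/k),\qquad\beta/\alpha=1+O(k^{-2}).
\end{equation*}

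\textit{Proof of (\ref{bulk}).} Suppose first that $k\leq a^{2/3}$. Then
$\alpha$ and $\beta$ are $O(a^{-1/3})$, and the two bounds adjacent to
$\tau_{kl}$ in (\ref{bounds}) both equal
$\frac{\pi^2}2|\alpha^2-\beta^2|(1+O(a^{-2/3}))$. Also
$w(\alpha)=1+O(a^{-2/3})$, which settles this case.

Suppose next that $k>a^{2/3}$. For $\theta$ between $\pi\alpha$ and
$\pi\beta$, both $a|\theta-\pi\alpha|$ and $b|\theta-\pi\beta|$ are at most
$\pi\Delta=O(1/k)$. So Lemma \ref{linear} applies to both paths, and up to a
factor $1+O(1/k)$ the number $\tau_{kl}$ equals
\begin{equation*}
2\min_\theta\max\left\{\frac{|\theta-\pi\alpha|}{g_\alpha(0)},
\frac{|\theta-\pi\beta|}{g_\beta(0)}\right\}
=\frac{2\pi|\alpha-\beta|}{g_\alpha(0)+g_\beta(0)}.
\end{equation*}
Both $\gcd(k,a)$ and $\gcd(l,b)$ divide the positive integer $a\Delta$. Hence
the reduced denominators of $\alpha$ and $\beta$ are at least $1/\Delta$. By
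Lemma \ref{average}, $g_\alpha(0)$ and $g_\beta(0)$ both equal
$(1+O(k^{-2}))/(\pi\alpha w(\alpha))$. Since
$2\alpha=(\alpha+\beta)(1+O(k^{-2}))$, we get
$\tau_{kl}=\frac{\pi^2}2w(\alpha)|\alpha^2-\beta^2|(1+O(1/k))$, as required.

\textit{Proof of (\ref{end}).} Let $\sigma$ be the sign of $\beta-\alpha$ and
$q$ the reduced denominator of $\alpha$, so that $1/\alpha\leq q\leq a$.
Consider
\begin{equation*}
\frac J{2b}\leq\varepsilon\leq\frac{2J}b,\qquad
\theta=\pi\alpha+\sigma\eta,\qquad0\leq\eta\leq\frac{\pi\Delta}b.
\end{equation*}
Then $\varepsilon=O(\alpha/b)$, $\eta=O(1/b)$ and $\theta\asymp\alpha$. Since
$g_\alpha$ is smallest at $0$, we also have
$\varepsilon g_\alpha(0)\leq\pi\Delta/b$. By Lemma \ref{linear}, the largest
$\eta$ in the above range with $2\cos\theta\in I_{a,k}(\varepsilon)$ satisfies
\begin{equation}
\eta=\varepsilon g_\alpha(0)\,(1+O(a/b)). \label{eta}
\end{equation}
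Fix this $\eta$. The two intervals meet if and only if
$2\cos\theta\in I_{b,l}(\varepsilon)$.

Run (\ref{phase}) with $m=b$ and $|t_j|\leq\varepsilon$, and put
$\psi_j=\sigma(\varphi_j-j\pi\alpha)$. The condition $\varphi_b=l\pi$ becomes
$\psi_b=\pi\Delta$. If all $t_j$ are zero then $\psi_b=b\eta\leq\pi\Delta$. So
by continuity and Lemma \ref{prufer}, the intervals meet if and only if
$\max\psi_b\geq\pi\Delta$, the maximum being taken over the $t_j$.

One step changes $\psi_j$ by $O(\eta+\varepsilon/\alpha)=O(1/b)$. For a block
of $q$ steps, (\ref{fbounds}) therefore gives
\begin{equation*}
\psi_{j+q}-\psi_j=q\eta+\sigma\sum_{i=j}^{j+q-1}t_i\,
f_{\pi\alpha}(\sigma\psi_j+i\pi\alpha)
+O\left(\frac{q\varepsilon}\alpha\cdot\frac ab\right).
\end{equation*}
The middle term is at most $q\varepsilon g_\alpha(\psi_j)$, with equality for
suitable $t_i=\pm\varepsilon$. Define
\begin{equation*}
u(\psi)=\eta+\varepsilon g_\alpha(\psi),\qquad
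H(\psi)=\int_0^\psi\frac{d\xi}{u(\xi)}.
\end{equation*}
By Lemma \ref{average} we have $u\asymp\eta+\varepsilon/\alpha$, and $u$
varies by a factor $1+O(a/b)$ during a block. Thus a block increases
$H(\psi_j)$ by at most $q(1+O(a/b))$, and from every starting value an
increase of this form can be achieved. Each of the fewer than $q$ remaining
steps changes $H(\psi_j)$ by $O(1)$. Hence $\max H(\psi_b)=b+O(a)$.

On the other hand (\ref{eta}) gives $H(\pi\Delta)=(J/\varepsilon)(1+O(a/b))$.
As $H$ is increasing, there is an absolute constant $C'$ such that the
intervals meet for $\varepsilon=(1+C'a/b)J/b$ and are disjoint for
$\varepsilon=(1-C'a/b)J/b$. Therefore $\tau_{kl}=(2J/b)(1+O(a/b))$.
\end{proof}

\begin{theorem}
\label{quotients}Assume (\ref{setting}), write $a/N=[0;c_1,\ldots,c_r]$ and
let $K=\max(c_2,\ldots,c_r)$. Then
\begin{equation*}
T_h(a,b)\asymp\frac1{abK}\qquad\text{and}\qquad
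T_h(a,b)=\frac{h\pi^2}{abK}\bigl(1+O(K^{-2/3})\bigr).
\end{equation*}
\end{theorem}

\begin{proof}
The fractional part of $N/a$ is $[0;c_2,\ldots,c_r]$ and has denominator $a$,
so $K\leq a$. By (\ref{cf}) every index pair satisfies
$2\nu\geq k\Delta\geq h/(K+2)$. For bounded $K$ both claims now follow from
Lemma \ref{rough}.

Let $K$ be large. Choose $1\leq k<a$ with $k\Vert kN/a\Vert\leq1/K$, and
choose $l$ such that $(k+l)/h$ is an integer nearest to $kN/a$. Then
$k\Delta\leq h/K$. From $\Vert kN/a\Vert\geq1/a$ we get $\alpha\leq1/K$, and
also $|\beta/\alpha-1|\leq2/K$. So $(k,l)$ is an index pair, and
$\min k\Delta=(h/K)(1+O(1/K))$.

Every index pair has $\alpha\leq k\Delta$, because $a\Delta\geq1$. Hence by
(\ref{relations}), whenever one of $k\Delta$ and $w(\alpha)\nu$ is $O(1/K)$,
their ratio is $1+O(1/K)$. It follows that
$\min w(\alpha)\nu=(h/K)(1+O(1/K))$. Substitute this in (\ref{bulk}) and use
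$a\geq K$.
\end{proof}

\section{Path graphs}

For a vertex $i$ of $P_n$ we write $a=\min(i,n+1-i)$ and $b=n+1-a$.

\begin{theorem}
\label{path}Let $\{i\}$ be a driver set for $P_n$. If $a\leq2$ then
$\tau(P_n,\{i\})=\infty$. If $a\geq3$ then
\begin{equation*}
\tau(P_n,\{i\})=T_1(a,b).
\end{equation*}
In the latter case Theorem \ref{quotients} applies with $N=n+1$, and for large
$n$ one of (\ref{bulk}) and (\ref{end}) gives the tolerance up to a factor
$1+O(n^{-2/5})$.
\end{theorem}

\begin{proof}
No eigenvector vanishes at an end of the path, which settles $a=1$. For
$a\geq2$ the two blocks in M2 are weighted copies of $P_{a-1}$ and $P_{b-1}$,
with independent weights. By M1 the numbers $a$ and $b$ are coprime, so they
are not both even and $0$ is never a common eigenvalue. Both spectra are
symmetric. Hence controllability fails exactly when the blocks share a
positive eigenvalue. This is impossible for $a=2$, and for $a\geq3$ it is the
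condition defining $T_1(a,b)$. For the last claim use (\ref{bulk}) if
$a\geq n^{3/5}$ and (\ref{end}) otherwise.
\end{proof}

\begin{example}
Let $i=3$ and $3\nmid n+1$. Only $k=1$ occurs, and the least value of $\Delta$
is $\frac13$. On $[0,\frac\pi3]$ Lemma \ref{average} gives
$g_{1/3}(0)+g_{1/3}(\psi)=\frac8{3\sqrt3}\cos^2(\psi-\frac\pi6)$. The integral
in (\ref{end}) is therefore $\frac34$, and
\begin{equation*}
\tau(P_n,\{3\})=\frac3{2n}+O(n^{-2}).
\end{equation*}
\end{example}

We now compare the driver vertices of a long path, starting with the least
tolerant ones.

\begin{theorem}
As $n\to\infty$, all driver vertices of $P_n$ satisfy
$\tau(P_n,\{i\})\geq(8\pi^2+o(1))/n^3$, uniformly in $i$. Equality holds for
even $n$ and $i=n/2$.
\end{theorem}

\begin{proof}
If $3\leq a\leq\sqrt n$ then $abK\leq a^2b\leq n^2$, and Theorem
\ref{quotients} gives a stronger bound. Otherwise we use (\ref{bulk}). Since
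$w\geq1$ and $\nu\geq\frac12(\alpha+\beta)\geq\frac{a+b}{2ab}$, its main term
is at least
\begin{equation*}
\frac{\pi^2(a+b)}{2a^2b^2}\geq\frac{8\pi^2}{(n+1)^3}.
\end{equation*}
For $b=a+1$ the upper bound in (\ref{bounds}) with $k=l=1$ is asymptotic to
$\pi^2/a^3=8\pi^2/n^3$.
\end{proof}

Vertices near the ends benefit from the factor $1/(ab)$. To isolate the effect
of arithmetic we look for the best vertex in the middle third. Let
$\gamma=(1+\sqrt5)/2$ and let $F_m$ be the Fibonacci numbers.

\begin{theorem}
Let $M_n$ be the maximum of $\tau(P_n,\{i\})$ over
$\frac{n+1}3\leq i\leq\frac{2(n+1)}3$. Then
\begin{equation*}
\limsup_{n\to\infty}\,n^2M_n=\frac{5+\sqrt5}4\,\pi^2.
\end{equation*}
The numbers $n^2\tau(P_n,\{i\})$ tend to this constant for $n+1=F_{m+2}$ and
$i=F_m$. Along every sequence of vertices in the middle third for which they
do so, with $n\to\infty$, we have $b/a\to\gamma$.
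\end{theorem}

\begin{proof}
Put $\kappa=(5+\sqrt5)/4=1.809\ldots$. Consider a sequence of driver vertices
with $n\to\infty$ and $b/a\to\rho\in[1,2]$. Any fixed positive integers $k,l$
eventually form an index pair, so (\ref{bounds}) gives
\begin{equation*}
\limsup n^2\tau\leq\pi^2U_{kl}(\rho),\qquad
U_{kl}(\rho)=\frac{(1+\rho)^2}2\left|k^2-\frac{l^2}{\rho^2}\right|.
\end{equation*}
For $\rho\leq\frac32$ we have
$U_{11}(\rho)\leq U_{11}(\frac32)=\frac{125}{72}<\kappa$. On $[\gamma,2]$ the
function $U_{12}$ is strictly decreasing, and $U_{12}(\gamma)=\kappa$. For
$\frac32<\rho<\gamma$ choose consecutive terms $l/k\leq\rho<l'/k'$ of the
sequence $\frac32,\frac85,\frac{21}{13},\ldots$, which increases to $\gamma$.
These terms differ by $1/(kk')$, and $k/k'\leq\frac25$. Hence
\begin{equation*}
U_{kl}(\rho)\leq\frac{(1+\rho)^2}\rho\,k(k\rho-l)\leq\frac92\cdot\frac25
<\kappa.
\end{equation*}
By passing to subsequences we obtain the upper bound and the last assertion.

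Now let $a=F_m$, $b=F_{m+1}$ and $\rho=b/a$. Then $n^2/(ab)\to\gamma^3$. By
(\ref{bulk}) it remains to show that a pair minimizing $w(\alpha)\nu$
satisfies
\begin{equation}
w(\alpha)\nu\geq\frac\kappa{\gamma^3}-o(1),\qquad\text{where }
\frac\kappa{\gamma^3}=\frac{2+\gamma}{2\gamma(1+\gamma)}=0.427\ldots.
\label{target}
\end{equation}
We have $\nu=|l-\rho k|(l+\rho k)/(2\rho)$, which exceeds $1$ if $l>2k$. So
assume $l\leq2k$.

Suppose $\alpha\leq\frac13$. The integer
\begin{equation*}
l^2-lk-k^2=(l-\rho k)(l+(\rho-1)k)+k^2(\rho^2-\rho-1)
\end{equation*}
is non-zero, and $|\rho^2-\rho-1|=a^{-2}$ by Cassini's identity. Therefore
\begin{equation*}
\nu\geq(1-\alpha^2)\,\frac{l+\rho k}{2\rho\,(l+(\rho-1)k)}
\geq(1-\alpha^2)\,\frac{2+\rho}{2\rho(1+\rho)}.
\end{equation*}
The inequality $z\cot z\leq1-z^2/3$ gives
$1/w(\alpha)\leq1-(1-2\alpha)\pi^2\alpha^2/3\leq1-\alpha^2$, and
(\ref{target}) follows.

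Suppose $\alpha>\frac13$. A minimizing pair has $\nu=O(1)$, so
$\beta=\alpha+o(1)$ and $\nu=|kb-la|(\alpha+o(1))$. If $|kb-la|\geq2$ we are
done. If $|kb-la|=1$ then $k\equiv\pm b\pmod a$, because
$b^2\equiv\pm1\pmod a$. As $k<a/2$, this forces $k=F_{m-2}$. Then
$\alpha\to\gamma^{-2}$ and $w(\alpha)\nu$ tends to
\begin{equation*}
\frac1{2+(\sqrt5-2)\,\pi\cot(\pi/\gamma^2)}=\frac1{2.288\ldots}>0.43,
\end{equation*}
so (\ref{target}) holds in this case too.
\end{proof}

The Fibonacci numbers are sparse, so one may ask whether the order $n^{-2}$ is
available for every $n$.

\begin{theorem}
\label{zaremba}Zaremba's conjecture is equivalent to the following statement:
there is a $\delta>0$ such that every sufficiently long path $P_n$ has a
vertex $i$ with
\begin{equation*}
\min(i,n+1-i)\geq\delta n\qquad\text{and}\qquad
\tau(P_n,\{i\})\geq\delta/n^2.
\end{equation*}
\end{theorem}

\begin{proof}
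Let $N=n+1$. If $a<N/2$ and $a/N=[0;c_1,c_2,\ldots,c_r]$, then
\begin{equation}
(N-a)/N=[0;1,c_1-1,c_2,\ldots,c_r]. \label{reflect}
\end{equation}
So in the conjecture we may restrict to large $N$ and to numerators $a<N/2$.
The quotient $c_1=\lfloor N/a\rfloor$ is bounded exactly when $a/n$ is bounded
away from zero. In that case $ab$ has order $n^2$. By Theorem \ref{quotients},
$n^2\tau$ is then bounded away from zero exactly when $c_2,\ldots,c_r$ are
bounded. Finally, by M1 the tolerance is positive exactly when $a/N$ is
reduced.
\end{proof}

The main theorem of \cite{Zhang} thus implies the statement in Theorem
\ref{zaremba}. A typical driver vertex is worse by a logarithmic factor.

\begin{theorem}
Choose $(n,i)$ uniformly among all pairs such that $n<R$ and $\{i\}$ is a
driver set for $P_n$. For every $s>0$,
\begin{equation*}
\lim_{R\to\infty}\Pr\bigl[\,i(n+1-i)\,\tau(P_n,\{i\})\log R>s\,\bigr]
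=e^{-12s/\pi^4}.
\end{equation*}
\end{theorem}

\begin{proof}
By M1, $i/(n+1)$ is uniform among the reduced fractions in $(0,1)$ with
denominator at most $R$. With probability tending to $1$ we have
$c_1=\lfloor(n+1)/a\rfloor\leq\sqrt{\log R}$. By Hensley's theorem, with
probability tending to $1$ the largest partial quotient of $i/(n+1)$ exceeds
$\sqrt{\log R}$. When both events occur this quotient equals $K$, by
(\ref{reflect}), and Theorem \ref{quotients} gives $ab\,\tau=(\pi^2+o(1))/K$.
Hensley's limit is continuous in $z$, so the result follows on taking
$z=\pi^2/s$.
\end{proof}

\section{Cycle graphs}

On a cycle the eigenvectors of the two arcs have to fit together at both
drivers, so a common eigenvalue is not sufficient for failure.\footnote{For
$C_6$ with unit weights and the driver set $\{1,3\}$, both arcs have the
eigenvalue $0$. For this reason we do not use Lemma 21 of \cite{Maks}.} We
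show that, apart from a parity condition, the second equation can be met
without enlarging the range of the weights. Call a weighted path
\textit{palindromic} if it is invariant under reversal.

\begin{lemma}
\label{mirror}Let $0<\theta<\pi/2$ and $2\cos\theta\in I_{m,k}(\varepsilon)$.
Then $2\cos\theta=\lambda_k(X)$ for some palindromic
$X\in W_\varepsilon(P_{m-1})$.
\end{lemma}

\begin{proof}
Write $\Psi_t(\varphi)=\Phi_t(\varphi)+\theta$. Since
$f_\theta(k\pi-\theta-\varphi)=f_\theta(\varphi)$, the reflection
$\varphi\mapsto k\pi-\theta-\varphi$ reverses the flow. This gives
\begin{equation}
\Psi_t\bigl(k\pi-\Psi_t(\varphi)\bigr)=k\pi-\varphi. \label{reverse}
\end{equation}
By Lemma \ref{prufer} there is a
$\mathbf{t}\in[-\varepsilon,\varepsilon]^m$ whose phases satisfy
$\varphi_m=k\pi$. By (\ref{reverse}) the reversed vector $\mathbf{t}'$ has the
phases $k\pi-\varphi_{m-j}$.

Let $\mu=\lfloor m/2\rfloor$ and regard $L=\varphi_\mu+\varphi_{m-\mu}$ as a
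function on $[-\varepsilon,\varepsilon]^m$. Then
$L(\mathbf{t})+L(\mathbf{t}')=2k\pi$, so $L=k\pi$ at some point of the segment
from $\mathbf{t}$ to $\mathbf{t}'$. The value of $L$ depends only on the first
$m-\mu$ coordinates. Keep these, and redefine the others so that
$t_{m-1-j}=t_j$ for all $j$. The new phases satisfy
$\varphi_{m-j}=k\pi-\varphi_j$ for $j=\mu$, and by (\ref{reverse}) also for
$j=\mu-1,\ldots,0$. Thus $\varphi_m=k\pi$, and Lemma \ref{prufer} finishes the
proof.
\end{proof}

\begin{theorem}
\label{cycle}Let $S$ be a minimal driver set for $C_n$ whose vertices have
distance $d$, and let $h=\gcd(2,n)$. If $d\leq2$ then $\tau(C_n,S)=\infty$. If
$d\geq3$ then
\begin{equation*}
\tau(C_n,S)=T_h(d,n-d).
\end{equation*}
In the latter case, for large $n$ one of (\ref{bulk}) and (\ref{end}) gives
the tolerance up to a factor $1+O(n^{-2/5})$.
\end{theorem}

\begin{proof}
An eigenvector cannot vanish at two adjacent vertices of a cycle, which
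settles $d=1$. Let $d\geq2$, $a=d$ and $b=n-d$. Condition M3 says that
$\gcd(d,n/h)=1$, so (\ref{setting}) holds if $d\geq3$. Deleting $S$ from
$X\in W_\varepsilon(C_n)$ leaves blocks $Y\in W_\varepsilon(P_{a-1})$ and
$Z\in W_\varepsilon(P_{b-1})$. We number both arcs starting from the same
driver.

Suppose that an eigenvector of $X$ with eigenvalue $\lambda$ vanishes on $S$,
and let $\mathbf{y}$ and $\mathbf{z}$ be its parts on the arcs. The equations
at the drivers are
\begin{equation}
x_1y_1+x_2z_1=0,\qquad x_3y_{a-1}+x_4z_{b-1}=0, \label{junction}
\end{equation}
where $x_1,\ldots,x_4>0$ are the weights of the edges that meet $S$. If one of
$\mathbf{y},\mathbf{z}$ were zero, the other would have first entry zero and
would vanish too. So $\lambda=\lambda_k(Y)=\lambda_l(Z)$ for some $k<a$ and
$l<b$. By (\ref{junction}) the products $y_1y_{a-1}$ and $z_1z_{b-1}$ have the
same sign. Counting sign changes gives $k\equiv l\pmod2$.

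If $\lambda=0$ then $k=a/2$ and $l=b/2$. In that case $d$ and $n/2=k+l$ are
both even, contrary to M3. This settles $d=2$, where $Y=[0]$. Let $d\geq3$. If
$\lambda>0$ then $(k,l)$ is an index pair. If $\lambda<0$ then $(a-k,b-l)$ is
one, because $h$ divides $n$. In both cases the two corresponding intervals
contain $|\lambda|$. Hence $\tau(C_n,S)\geq T_h(a,b)$.

Conversely, let $(k,l)$ be an index pair and $2\varepsilon=\tau_{kl}$. By
Lemma \ref{mirror} there are palindromic $Y\in W_\varepsilon(P_{a-1})$ and
$Z\in W_\varepsilon(P_{b-1})$ with $\lambda_k(Y)=\lambda_l(Z)$. If $k$ and $l$
have different parity then $n$ is odd, and we replace $(k,l)$ by $(a-k,b-l)$.
This changes the sign of the common eigenvalue and makes the parities equal.

The eigenvalues of $Y$ and $Z$ are simple, so their eigenvectors are symmetric
or antisymmetric under reversal. Normalize them by $y_1=1$ and $z_1=-1$. Then
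$y_{a-1}=(-1)^{k-1}=-z_{b-1}$, so (\ref{junction}) holds with
$x_1=\cdots=x_4=1$. The resulting $X\in W_\varepsilon(C_n)$ has an eigenvector
that vanishes on $S$. Hence $\tau(C_n,S)\leq T_h(a,b)$. The last claim follows
as in Theorem \ref{path}.
\end{proof}

For $n\equiv2\pmod4$ the pairs at distance $2$ therefore tolerate all positive
weights, although they are not of type II in the sense of \cite{Maks}.
Combining Theorems \ref{quotients}, \ref{path} and \ref{cycle} gives our last
result.

\begin{corollary}
Let $S$ be a minimal driver set for $C_n$ whose vertices have distance $d$. If
$n$ is odd then $\tau(C_n,S)=\tau(P_{n-1},\{d\})$. If $n$ is even, $d\geq3$
and $K$ is the largest partial quotient of $2d/n$ after the first, then
\begin{equation*}
\tau(C_n,S)\asymp\frac1{dnK}\qquad\text{and}\qquad
\tau(C_n,S)=\frac{2\pi^2\,(1+O(K^{-2/3}))}{d(n-d)K}.
\end{equation*}
\end{corollary}

\end{document}
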